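\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{aremark}[theorem]{Remark}
\newenvironment{remark}{\begin{aremark}\rm}{\end{aremark}}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{On the Jacobian of Deep Neural Networks\\
with I.I.D. Weights: A Short Variational Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the input-output Jacobian of a deep neural network with i.i.d.
weights and biases. It is a product of weight matrices and of diagonal
matrices that are functions of the same weights. Pastur and Slavin \cite{PS}
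proved that the distribution of its singular values has, with probability 1,
a non-random infinite width limit, the same as if the diagonal factors were
independent of the weights. We give a short self-contained proof of their
theorem. In place of resolvent expansions we use one recursion for the
logarithm of a determinant, and we solve it by writing $\log(1+x)$ as a
minimum of affine functions. The proof uses only two moments of the weights,
so it also removes the fourth moment condition of \cite{PS}.
\end{abstract}

\section{Introduction}

A fully connected feed-forward neural network of depth $L$ and width $n$
transforms an input $x^0\in\mathbb{R}^n$ into an output $x^L\in\mathbb{R}^n$
by the recurrence
\begin{equation}\label{rec}
y^l=W^lx^{l-1}+b^l,\quad x^l_j=\varphi(y^l_j),\quad j=1,\dots,n,\quad l=1,\dots,L,
\end{equation}
where $\varphi:\mathbb{R}\to\mathbb{R}$ is the activation function. Before
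training, the parameters of the network are random. We assume that they are
jointly independent and that:

(i) the biases $b^l_j$ have a common law with mean zero and variance $\sigma_b^2$;

(ii) the weight matrices are $W^l=n^{-1/2}X^l$, where the entries
$X^l_{j\alpha}$ have a common law with mean zero and variance 1.

\noindent
The vectors $b^l$ and the matrices $X^l$ are cut from infinite arrays, so all
widths share one probability space.

The back propagation of errors is governed by the Jacobian
\begin{equation}\label{jac}
J^L_n=\frac{\partial x^L}{\partial x^0}=D^LW^L\cdots D^1W^1,\qquad
D^l=\mathrm{diag}\{\varphi'(y^l_j)\}_{j=1}^n .
\end{equation}
Its squared singular values are the eigenvalues of
\begin{equation}\label{JJ}
M^L_n=J^L_n(J^L_n)^T .
\end{equation}
For a real symmetric matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$
we call $\nu_A=n^{-1}\sum_t\delta_{\lambda_t}$ its Normalized Counting
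Measure (NCM). The problem is to find the limit of $\nu_{M^L_n}$ as
$n\to\infty$ with $L$ fixed. The usual theorems on products of random
matrices do not apply, because $D^l$ depends on $W^l$.

A formula for the limit was proposed in \cite{PSG} on the basis of free
probability, and was proved for Gaussian weights in \cite{Pa} and
\cite{Yang}. Pastur and Slavin \cite[Theorem 2.5]{PS} proved it for all
i.i.d. weights with a finite fourth moment. They remove one row at a time
from the resolvent and derive a system of approximate equations. They bound
its error terms by variance estimates for two quadratic forms and two
weighted traces of the resolvent, and then prove that the limiting system is
uniquely solvable in a class of analytic functions. Their proof also imports
a truncation argument from \cite{Pa} and the theorem that $\|W^l\|\to2$ with
probability 1, for which the fourth moment is indispensable.

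There are other approaches to non-Gaussian weights. Those with all moments
finite are treated in \cite{GY} by the general theory of tensor programs. The
replacement principle of \cite{Ya14} allows each row to have a random
covariance, so it can be used to pass to Gaussian weights independent of
$D^l$, even when only the variance is finite. The Gaussian problem then
remains to be solved. Resolvent proofs of two special cases of the one-layer
problem (Theorem \ref{t:ind} below) are given in \cite{Ya16}, where
$K_n=R_n=\mathbf 1$, and in \cite[Theorem 7]{Pe}, where $R_n=\mathbf 1$, the
entries are sub-Gaussian and the convergence is in probability.

Our aim is a simpler proof of the whole theorem of \cite{PS}. The matrix of
one layer is a sum of $n$ rank one matrices. We add them one by one and
follow the logarithm of a regularized determinant as a function of a shift
parameter. The identity
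\begin{equation}\label{leg}
\log(1+x)=\min_{0<\theta\le1}\{\theta x+I(\theta)\},\qquad
I(\theta)=\theta-1-\log\theta,\quad x\ge0,
\end{equation}
with minimizer $\theta=(1+x)^{-1}$, turns each step into a minimization over
the shift, up to a small error. The minimizations compose and the errors add.
The outcome is an explicit variational formula (Lemma \ref{l:var}). The
entries of $D^l$ enter it just as numbers, so their dependence on the weights
never has to be removed. The equations for the limit are the conditions for
the minimum, and they hold \emph{exactly} for finite $n$.

Thus we need no approximate equations, no variance bounds for traces of the
resolvent, no analysis of the system in the complex plane and no bound on
$\|W^l\|$. We assume no limit theorem of random matrix theory, not even for
Gaussian matrices. We keep from \cite{PS} the induction over the layers, the
rank one representation and the reduction to the mean NCM, and we include
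their proofs.

The idea of adding rank one terms successively is due to Marchenko and Pastur
\cite{MP}, who obtained from it a first order partial differential equation
for the Stieltjes transform. Our recursion is a discrete Hopf--Lax scheme
(cf. \cite[Section 3.3]{Ev}) for the integrated form of such an equation.
Hamilton--Jacobi equations are used for logarithms of determinants in
\cite{Ha,GNT} and for free energies in \cite{Mo}. Variational formulas for
the logarithmic potentials of limiting measures appear in \cite{AJ,CBG,MS}.
None of these results is used below, and we do not know of an earlier
convergence proof based on the finite $n$ scheme.

In Section 2 we state the result for one layer, Theorem \ref{t:ind}, and
deduce from it the main result, Theorem \ref{t:main}. Section 3 proves
Theorem \ref{t:ind} and the two lemmas that it requires.

\section{Main Result and its Proof.}

Let $X_n$ be an $n\times n$ matrix with entries as in (ii). Let $K_n$ and
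$R_n$ be positive semidefinite matrices whose NCMs converge to $\nu_K$ and
$\nu_R$. When $K_n$ and $R_n$ are non-random, the limiting NCM of
\begin{equation}\label{sep}
n^{-1}K_n^{1/2}X_nR_nX_n^TK_n^{1/2}
\end{equation}
depends only on $\nu_K$ and $\nu_R$, and is denoted in \cite{Pa,PS} by
$\nu_K\diamond\nu_R$. The next theorem constructs this measure. It also shows
that the limit is unchanged if $K_n$ is diagonal and its $j$th entry depends
in an arbitrary way on the $j$th row of $X_n$. We write
$\mathbb{R}_+=[0,\infty)$.

\begin{theorem}\label{t:ind}
Let
\begin{equation}\label{mn}
\M_n=n^{-1}S_nX_n^TK_nX_nS_n,\qquad n=1,2,\dots,
\end{equation}
where the $n\times n$ matrices on the right satisfy the following conditions.

(a) $S_n$ is non-random and positive semidefinite, and the NCM of $R_n=S_n^2$
converges weakly to a probability measure $\nu_R$.

(b) The entries of $X_n$ are i.i.d., and their law does not depend on $n$ and
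has mean zero and variance 1.

(c) $K_n=\mathrm{diag}\{K_{jn}\}_{j=1}^n$ with $0\le K_{jn}\le\kappa$ for a
constant $\kappa$. If $Z_j\in\mathbb{R}^n$ is the $j$th row of $X_n$, then
the $n$ pairs $(Z_j,K_{jn})$ are independent. With probability 1,
$\nu_{K_n}$ converges weakly to a non-random measure $\nu_K\ne\delta_0$.

Then, with probability 1, $\nu_{\M_n}$ converges weakly to a non-random
probability measure $\nu_\M$ on $\mathbb{R}_+$. It is determined by
\begin{equation}\label{f}
\int\frac{\nu_\M(d\lambda)}{\lambda+\xi}=\int\frac{\nu_R(d\lambda)}{k\lambda+\xi},
\qquad \xi>0,
\end{equation}
where, for each $\xi$, the pair $(h,k)$ is the only solution with $k>0$ of
\begin{equation}\label{hk}
h=\int\frac{\lambda\,\nu_R(d\lambda)}{k\lambda+\xi},\qquad
k=\int\frac{\lambda\,\nu_K(d\lambda)}{h\lambda+1}.
\end{equation}
\end{theorem}

\begin{remark}\label{r:dia}
The matrices (\ref{sep}) and (\ref{mn}) are $AA^T$ and $A^TA$ for
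$A=n^{-1/2}K_n^{1/2}X_nS_n$, so they have the same NCM. Since non-random
$K_n$ are allowed in (c), we have $\nu_\M=\nu_K\diamond\nu_R$. Formulas
(\ref{f})--(\ref{hk}) are formulas (2.15)--(2.17) of \cite{PS} at $z=-\xi$,
and may be taken as the definition of $\diamond$. For complex $z$ see Remark
\ref{r:com}.
\end{remark}

Here is the main result.

\begin{theorem}\label{t:main}
Let the biases and the weights satisfy (i) and (ii). Let $\varphi$ be
continuously differentiable, with $\varphi$ and $\varphi'$ bounded and
$\varphi'\not\equiv0$. Suppose that the input satisfies
\begin{equation}\label{inp}
\lim_{n\to\infty}n^{-1}\sum_{j=1}^n(x^0_j)^2=q^1-\sigma_b^2\in(0,\infty),\qquad
\lim_{n\to\infty}n^{-2}\sum_{j=1}^n(x^0_j)^4=0
\end{equation}
for a constant $q^1$. The input may be random and independent of the weights
and the biases, in which case (\ref{inp}) is assumed with probability 1.

Let $\gamma$ be a standard Gaussian random variable and $b$ an independent
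random variable with the law of the biases. For $l\ge1$ put
\begin{equation}\label{ql}
\zeta^l=(q^l-\sigma_b^2)^{1/2}\gamma+b,\qquad
q^{l+1}=\E\{\varphi^2(\zeta^l)\}+\sigma_b^2,
\end{equation}
and let $\nu_{K^l}$ be the law of $(\varphi'(\zeta^l))^2$. Then, with
probability 1, the NCM of the matrix (\ref{JJ}) converges weakly to the
non-random measure
\begin{equation}\label{lim}
\nu_{M^L}=\nu_{K^L}\diamond(\cdots\diamond(\nu_{K^1}\diamond\delta_1)\cdots).
\end{equation}
\end{theorem}

\begin{remark}
(i) This is Theorem 2.5 of \cite{PS} without the conditions
$\E\{(X^l_{j\alpha})^4\}<\infty$ and $\sigma_b^2>0$. The authors of \cite{PS}
expected the first of these to be unnecessary.

(ii) We have restored two terms that are omitted in the statement printed in
\cite{PS} but are present in its proof. The factor $\delta_1$ in (\ref{lim})
is the NCM of the unit matrix from which the induction starts (cf. formula
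(2.4) of \cite{Pa}). The summand $\sigma_b^2$ in the recurrence (\ref{ql})
appears in Lemma 3.6 of \cite{PS}.

(iii) As in \cite{PS}, the variance of $X^l_{j\alpha}$ is normalized to 1.
The case of variance $w^2$ reduces to this one on replacing $X^l$, $b^l$ and
$\varphi(t)$ by $X^l/w$, $b^l/w$ and $\varphi(wt)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}]
If $q^l>\sigma_b^2$, then $\zeta^l$ has an everywhere positive density. The
functions $\varphi$ and $\varphi'$ are continuous and not identically zero,
so $q^{l+1}>\sigma_b^2$ and $\nu_{K^l}\ne\delta_0$. By (\ref{inp}) this holds
for all $l\ge1$.

Put $M^0_n=\mathbf 1$ and $\nu_{M^0}=\delta_1$. We show by induction on $l$
that, with probability 1,
\begin{equation}\label{hyp}
\nu_{M^l_n}\to\nu_{M^l},\qquad n^{-1}\|x^l\|^2\to q^{l+1}-\sigma_b^2,\qquad
n^{-1/2}\max_j|x^l_j|\to0 .
\end{equation}
For $l=0$ this follows from (\ref{inp}). Let $l\ge1$. By the Fubini theorem
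we may fix a realization of the input and of the first $l-1$ layers for which
(\ref{hyp}) holds with $l-1$ in place of $l$. Then $x=x^{l-1}$ and
$R_n=M^{l-1}_n$ are non-random. If $Z_j$ is the $j$th row of $X^l$, then
$y^l_j=n^{-1/2}(Z_j,x)+b^l_j$, and the pairs $(Z_j,y^l_j)$ are i.i.d.

For every $\tau>0$ the Lindeberg sum of $n^{-1/2}(Z_1,x)$ is at most
\[
n^{-1}\|x\|^2\;\E\big\{(X^l_{11})^2;\ |X^l_{11}|\,n^{-1/2}\max_j|x_j|>\tau\big\},
\]
which tends to zero. Hence $y^l_1\to\zeta^l$ in distribution. By Proposition
\ref{p:facts} (ii) below, for every bounded continuous $\chi$,
\[
n^{-1}\sum_{j=1}^n\chi(y^l_j)\to\E\{\chi(\zeta^l)\}\quad\text{with probability 1.}
\]
The choice $\chi=\varphi^2$ gives the second relation in (\ref{hyp}), and the
third holds because $\varphi$ is bounded. The choices $\chi=(\varphi')^{2p}$,
$p=1,2,\dots$, show that the moments of the NCM of $K_n=(D^l)^2$ converge to
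those of $\nu_{K^l}$. These measures are supported in $[0,\kappa]$ with
$\kappa=\sup(\varphi')^2$, so condition (c) of Theorem \ref{t:ind} holds.
Finally, $M^l_n=AA^T$ with $A=n^{-1/2}D^lX^lR_n^{1/2}$, and $A^TA$ is the
matrix (\ref{mn}). Theorem \ref{t:ind} gives
$\nu_{M^l_n}\to\nu_{K^l}\diamond\nu_{M^{l-1}}=\nu_{M^l}$.
\end{proof}

\section{Proof of Theorem 2.1.}

We first collect three standard facts.

\begin{proposition}\label{p:facts}
(i) For real symmetric $n\times n$ matrices $A$ and $B$, the distribution
functions of $\nu_A$ and $\nu_B$ differ by at most $n^{-1}\mathrm{rank}(A-B)$.

(ii) For each $n$ let $T_n$ be a function of $n$ independent random elements.
Suppose that $T_n$ changes by at most $c/n$ when one element is changed, where
$c$ is a constant. Then $T_n-\E\{T_n\}\to0$ with probability 1.

(iii) Let $Z=(z_1,\dots,z_n)$ have i.i.d. components with a fixed law of mean
zero and variance 1. Put $Q(C,Z)=n^{-1}((CZ,Z)-\Tr C)$. For every non-random
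real symmetric matrix $C$,
\begin{equation}\label{quad}
\E\{|Q(C,Z)|\}\le d_n\|C\|,\qquad
d_n:=3n^{-1/4}+2\E\{(z_1^2-\sqrt n)_+\}\to0 .
\end{equation}
\end{proposition}

\begin{proof}
Assertion (i) is the rank inequality, a consequence of the min-max principle
\cite[Theorem A.43]{BS}. Assertion (ii) follows from the bounded differences
inequality $\mathbf P\{|T_n-\E\{T_n\}|\ge t\}\le2e^{-2nt^2/c^2}$ of \cite{Mc}
and the Borel--Cantelli lemma.

For (iii) (cf. \cite[Proposition 2.1]{Ya16}) write
\[
nQ(C,Z)=\sum_{\alpha\ne\beta}C_{\alpha\beta}z_\alpha z_\beta
+\sum_\alpha C_{\alpha\alpha}(z_\alpha^2-1)
\]
and assume that $\|C\|\le1$. The first sum has second moment at most
$2\Tr C^2\le2n$. In the second sum split $z_\alpha^2$ into
$\min(z_\alpha^2,\sqrt n)$ and $(z_\alpha^2-\sqrt n)_+$, and center both
parts. The first part has variance at most $\sqrt n$. Hence
$n\E\{|Q|\}\le(2n)^{1/2}+n^{3/4}+2n\E\{(z_1^2-\sqrt n)_+\}$.
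\end{proof}

From now on we write $S$, $R$, $K_j$ for $S_n$, $R_n$, $K_{jn}$, and we view
$Z_j$ as a column. Thus
\begin{equation}\label{sum}
\M_n=n^{-1}\sum_{j=1}^nK_j(SZ_j)(SZ_j)^T .
\end{equation}
For $\xi>0$ and $\theta\in(0,\infty)^n$ put $s(\theta)=n^{-1}\sum_j\theta_jK_j$ and
\begin{equation}\label{V}
V_\xi(\theta)=\int\log(\xi+s(\theta)\lambda)\,\nu_{R_n}(d\lambda)
+\frac1n\sum_{j=1}^nI(\theta_j),\qquad
F_n(\xi)=\min_{\theta\in(0,1]^n}V_\xi(\theta),
\end{equation}
with $I$ of (\ref{leg}). The minimum is attained, since $I\ge0$ and
$I(0+)=\infty$.

\medskip
\begin{proof}[Proof of Theorem \ref{t:ind}]
\emph{Step 1. Reductions.} Put $\rho_n=d_n^{-1/2}$. Then $\rho_n\to\infty$,
$\rho_nd_n\to0$ and $\rho_n^2/n\to0$. Lower to $\rho_n$ all eigenvalues of
$R$ that exceed $\rho_n$. This changes $R$ and the matrix (\ref{sep}) by
matrices of rank at most $n\,\nu_{R_n}((\rho_n,\infty))=o(n)$. By Proposition
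\ref{p:facts} (i), neither condition (a) nor the conclusion is affected. We
may therefore assume that $\|R\|\le\rho_n$, and Lemma \ref{l:var} below gives
\begin{equation}\label{app}
\E\{|n^{-1}\log\det(\xi+\M_n)-F_n(\xi)|\}\to0,\qquad \xi>0 .
\end{equation}

A change of one pair $(Z_j,K_j)$ changes (\ref{sum}) by a matrix of rank at
most 2. By Proposition \ref{p:facts} (i) and (ii), with probability 1 the
difference of the distribution functions of $\nu_{\M_n}$ and
$\overline\nu_n:=\E\{\nu_{\M_n}\}$ tends to zero at all rational points. It
therefore suffices to find the weak limit of $\overline\nu_n$.

\smallskip
\emph{Step 2. The minimizer.} Fix $\xi>0$, let $\theta$ be a minimizer in
(\ref{V}), and put
\[
k_n=s(\theta),\qquad h_n=\int\frac{\lambda\,\nu_{R_n}(d\lambda)}{k_n\lambda+\xi}.
\]
The function $V_\xi$ increases in each variable on $[1,\infty)$, so $\theta$
also minimizes it on the open set $(0,\infty)^n$. Hence
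\[
0=n\,\partial V_\xi/\partial\theta_j=K_jh_n+1-1/\theta_j ,
\]
and so $k_n=n^{-1}\sum_jK_j/(h_nK_j+1)$. Thus $(h_n,k_n)$ solves (\ref{hk})
with $\nu_{K_n},\nu_{R_n}$ in place of $\nu_K,\nu_R$, and $k_n>0$ whenever
$\nu_{K_n}\ne\delta_0$. By Lemma \ref{l:sol} below, the system (\ref{hk}) has
exactly one solution with $k>0$, and $k_n\to k$ with probability 1.

\smallskip
\emph{Step 3. The limit.} Let $\eta>0$. Using the same $\theta$ as a trial
point for $F_n(\eta)$, we get
\[
F_n(\eta)-F_n(\xi)\le\int\log\frac{\eta+k_n\lambda}{\xi+k_n\lambda}\,\nu_{R_n}(d\lambda).
\]
The right side is bounded by $|\log(\eta/\xi)|$, and with probability 1 it
tends to the same integral with $k$ and $\nu_R$. Let $\nu$ be the vague limit
of a subsequence of $\overline\nu_n$. The function
$\log((\eta+\lambda)/(\xi+\lambda))$ is continuous on $\mathbb{R}_+$ and
vanishes at infinity. Taking expectations and using (\ref{app}) and Fatou's
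lemma, we obtain
\[
\int\log\frac{\eta+\lambda}{\xi+\lambda}\,\nu(d\lambda)\le
\int\log\frac{\eta+k\lambda}{\xi+k\lambda}\,\nu_R(d\lambda),\qquad\eta>0 .
\]
Here $k$ does not depend on $\eta$. Both sides are differentiable in $\eta$
and vanish at $\eta=\xi$, so their derivatives at $\eta=\xi$ are equal. This
is (\ref{f}) for $\nu$.

Multiply (\ref{f}) by $\xi$ and let $\xi\to\infty$. Since $0<k\le\kappa$, we
find that $\nu(\mathbb{R}_+)=1$. A finite measure on $\mathbb{R}_+$ is
determined by its Stieltjes transform on the negative semi-axis. Hence all
vague limit points of $\overline\nu_n$ equal one probability measure
$\nu_\M$, and $\overline\nu_n\to\nu_\M$ weakly by Helly's theorem.
\end{proof}

The first of the two lemmas is the main step of the proof.

\begin{lemma}\label{l:var}
Under the conditions of Theorem \ref{t:ind}, let $\xi,\rho>0$,
$\|R\|\le\rho$ and $a=\rho/\xi$. Then
\[
\E\{|n^{-1}\log\det(\xi+\M_n)-F_n(\xi)|\}\le\kappa a\,d_n+\frac{(\kappa a)^2}{2n}.
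\]
\end{lemma}

\begin{proof}
For $s\ge0$ and $0\le j\le n$ put
\begin{gather*}
H_j(s)=\xi+sR+n^{-1}\sum_{i\le j}K_i(SZ_i)(SZ_i)^T,\\
u_j(s)=\log\det H_j(s),\qquad C_j(s)=SH_j(s)^{-1}S .
\end{gather*}
Differentiation in $s$ and the bound $H_j(s)\ge\xi+sR$ give
\begin{equation}\label{der}
u_j'=\Tr C_j,\qquad C_j'=-C_j^2,\qquad 0\le C_j(s)\le(s+1/a)^{-1}\le a .
\end{equation}
In particular $C_{j-1}(s)=\int_s^\infty C_{j-1}^2(t)\,dt$, so
\[
\varepsilon_j:=\sup_{s\ge0}|Q(C_{j-1}(s),Z_j)|\le\int_0^\infty|Q(C_{j-1}^2(t),Z_j)|\,dt .
\]
The matrices $C_{j-1}(t)$ depend only on the pairs $(Z_i,K_i)$ with $i<j$, so
they are independent of $Z_j$. By (\ref{quad}) and (\ref{der}),
\begin{equation}\label{eps}
\E\{\varepsilon_j\}\le d_n\int_0^\infty(t+1/a)^{-2}\,dt=a\,d_n .
\end{equation}

The rest of the argument holds for every realization. By the formula
$\det(H+vv^T)=(1+(H^{-1}v,v))\det H$ and by (\ref{leg}),
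\[
u_j(s)=\min_{0<\theta\le1}
\big\{u_{j-1}(s)+\theta K_jn^{-1}(C_{j-1}(s)Z_j,Z_j)+I(\theta)\big\}.
\]
Replacing the quadratic form by $\Tr C_{j-1}(s)=u_{j-1}'(s)$ changes the
expression in braces by at most $\kappa\varepsilon_j$. Its first two terms
then form the first order Taylor polynomial for $u_{j-1}(s+\theta K_j/n)$,
and $|u_{j-1}''|\le na^2$ by (\ref{der}). Therefore, for all $s\ge0$,
\begin{equation}\label{dp}
\Big|u_j(s)-\min_{0<\theta\le1}\big\{u_{j-1}(s+\theta K_j/n)+I(\theta)\big\}\Big|
\le\kappa\varepsilon_j+\frac{(\kappa a)^2}{2n}.
\end{equation}
Start from $u_n(0)$ and apply (\ref{dp}) for $j=n,n-1,\dots,1$. The bounds do
not depend on $s$, so they pass through the minima and add up:
\[
\Big|u_n(0)-\min_{\theta\in(0,1]^n}\Big\{u_0(s(\theta))+\sum_{j=1}^nI(\theta_j)\Big\}\Big|
\le\kappa\sum_{j=1}^n\varepsilon_j+\frac{(\kappa a)^2}{2}.
\]
Here $u_n(0)=\log\det(\xi+\M_n)$, and the minimum equals $nF_n(\xi)$. It
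remains to divide by $n$ and use (\ref{eps}).
\end{proof}

\begin{lemma}\label{l:sol}
Let $\xi>0$, and let $\nu_R$ and $\nu_K\ne\delta_0$ be probability measures
on $\mathbb{R}_+$ and $[0,\kappa]$ respectively. Then (\ref{hk}) has exactly
one solution with $k>0$. Moreover, $k\le\kappa$, and $k$ is continuous in
$(\nu_K,\nu_R)$ with respect to weak convergence.
\end{lemma}

\begin{proof}
The first equation expresses $h\ge0$ in terms of $k$, and the second then
forces $k\le\kappa$. After division by $k$, the second equation reads
\[
\Psi(k):=\int\frac{\lambda\,\nu_K(d\lambda)}{k+\lambda m(k)}=1,\qquad
m(k):=\int\frac{k\lambda\,\nu_R(d\lambda)}{k\lambda+\xi}.
\]
The function $m$ is continuous and non-decreasing, and $m(0+)=0$. Hence
$\Psi$ is continuous on $(0,\infty)$ and decreases strictly from $\infty$ to
$0$, so there is exactly one root $k$. At each fixed point of $(0,\infty)$,
the values of $m$ and $\Psi$ are weakly continuous in $(\nu_K,\nu_R)$. For
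$0<\epsilon<k$, the inequalities $\Psi(k-\epsilon)>1>\Psi(k+\epsilon)$
therefore persist for nearby measures. This proves the continuity of the
root.
\end{proof}

This completes the proofs of Theorems \ref{t:ind} and \ref{t:main}.

\begin{remark}\label{r:com}
Theorem 2.1 of \cite{PS} states (\ref{f})--(\ref{hk}) for all
$z=-\xi\in\mathbb{C}\setminus\mathbb{R}_+$. We did not need this form, but it
is easily recovered. Under the hypotheses of that theorem, $\nu_R$ has a
finite mean $r>0$. For $\xi\in\mathbb{C}\setminus(-\infty,0]$ let $\Gamma$ be
the closed convex cone generated by $1$ and $\xi$, and let
$c=\cos(\frac12\arg\xi)>0$. Apply the two equations (\ref{hk}) in turn,
starting from $k=0$. By induction, $k$ and the complex conjugate of $h$ stay
in $\Gamma$. Projecting on the bisector of $\Gamma$, we get
$|k\lambda+\xi|\ge c|\xi|$ and $|h\lambda+1|\ge c$. The iterates are thus
analytic and locally uniformly bounded in $\xi$.

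For $\xi>0$ the iterates of $k$ increase to the root found in Lemma
\ref{l:sol}. By Vitali's theorem the iteration converges for all
$\xi\in\mathbb{C}\setminus(-\infty,0]$ to an analytic solution of (\ref{hk}).
Since $k\in\Gamma$, we have $\Im h\,\Im\xi<0$ for $\Im\xi\ne0$, and
$0<\xi h\le r$ for $\xi>0$. So the solution belongs to the class specified by
(2.19) of \cite{PS}. Its uniqueness in that class, and the validity of
(\ref{f}) for complex $\xi$, follow from the case $\xi>0$ by the identity
theorem.
\end{remark}

\end{document}
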